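# Lower Bounds for Propagating SAT Encodings of Model Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Attie and Saklawi reduce the repair of a Kripke structure with respect to a CTL formula $\eta$ to a SAT instance of size $O(|\eta|\,|S|^2 d)$, where $S$ is the state set and $d$ is the maximum out-degree. Their encoding is *faithful*: every repair is a solution. For universal $\eta$ it is also *propagating*: unit propagation finds a conflict whenever the retained transitions form a total structure that violates $\eta$.

We prove nearly matching lower bounds for all CNF encodings with these two properties, with arbitrary auxiliary variables. For the fixed formula $\mathsf{AF}\,p$, every $\varepsilon>0$, all large $n$, and every $2\le d\le n$, some structure with at most $n$ states and out-degree at most $d$ requires size $n^{2-\varepsilon}d$. Thus the required size can be almost quadratic in the number of transitions. On dense structures the factor $|\eta|$ is needed too: for $k\le n$, some instance with $O(n)$ states and a formula of length $O(k)$ requires size $\Omega(kn^3/\log^{12}n)$. No complexity assumption is used.

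## 1 Introduction and Motivation

A Kripke structure that fails its specification can sometimes be repaired by deleting transitions. Attie and Saklawi [AS07] find such a repair with one call to a SAT solver. Their formula $\mathit{repair}(M,\eta)$ has a variable $E_{s,t}$ for each transition, and has size $O(|\eta|\,|S|^2d)$. This exceeds the cost of model checking by a factor $|S|$, because each release modality is unrolled $|S|$ times.

Binary counters reduce that factor to $\log|S|$. The unrolled formula, however, lets the solver detect counterexamples without search. Once the retained transitions contain a counterexample to a universal specification, unit propagation reports a conflict. We ask whether a smaller formula can do the same.

**Our contribution.** We consider all CNF formulae that have this propagation property and admit every repair as a solution. The latter requirement is what allows [AS07] to add further constraints, such as uncontrollable transitions, without losing completeness.

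For such formulae, we show that $|S|^2d$ is optimal up to a factor $|S|^{\varepsilon}$ at every out-degree from $2$ to $|S|$, already for $\mathsf{AF}\,p$. When $d=\Theta(|S|)$ and $|\eta|=O(|S|)$, we show that the whole product $|\eta|\,|S|^2d$ is optimal up to a polylogarithmic factor. The encoder may use any auxiliary variables and unlimited time. The first bound extends to encodings of acyclicity and to monotone circuits that detect directed cycles.

**Related work.** Gebser, Janhunen and Rintanen [GJR14] observe that the known encodings of acyclicity are either large or propagate weakly. The standard encodings with good propagation have size $O(nm)$ on graphs with $n$ vertices and $m$ edges. Janota, Grigore and Manquinho [JGM17] compare several encodings, including one with binary counters. Rankooh and Rintanen [RR22] give smaller encodings for graphs of small elimination width. We have found no published superlinear lower bound for all propagating encodings of acyclicity. Ours shows that $nm$ is nearly optimal in the worst case at every density.

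Bessiere et al. [BKNW09] relate unit propagation to monotone circuits. Near-cubic monotone lower bounds are known for detecting triangles [Raz85, AB87], even for circuits with feedback [Kar93, CO25]. They do not cover our problem, since a triangle-free graph may contain longer cycles. Eppstein [Epp23] proves a lower bound close to $nm$ in a more restricted model, that of fixed sequences of shortest path relaxations.

Our proofs build on Razborov's approximation method [Raz85]. Random colourings as negative examples come from [Raz85, AB87]. Closure under small error probability and the use of Janson's inequality follow Rossman [Ros14], and the spread condition of Lemma 4 is as in [ALWZ21]. Graphs of overlapping windows appear in the conditional lower bounds of [LVW18]. We add a way to charge each clause for its progress through a fixpoint iteration, and a random ordering that keeps this progress slow on sparse graphs.

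Section 2 fixes notation and Section 3 states the results. Section 4 constructs the hard instances, and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

We use the CTL syntax of [AS07]. Its modalities are $\mathsf{AX}$, $\mathsf{EX}$, and the release modalities $\mathsf A[\varphi\mathsf V\psi]$ and $\mathsf E[\varphi\mathsf V\psi]$. We write $\mathsf{AF}\varphi$ for $\neg\mathsf E[\mathsf{false}\,\mathsf V\neg\varphi]$. A formula is *universal* if each $\mathsf A$ lies under an even number of negations and each $\mathsf E$ under an odd number.

Let $M=(s_0,S,R,L)$ be a Kripke structure. A set $W\subseteq R$ is *total* if it contains a transition out of every state. A total set $W$ is a *repair* if $(s_0,S,W,L)\models\eta$, and a *counterexample* otherwise. When $\eta$ is universal, no repair contains a counterexample.

The *size* $|F|$ of a CNF formula is its number of literal occurrences. *Unit propagation* repeatedly makes a literal true when all other literals of some clause containing it are false. It finds a *conflict* if it falsifies a clause. We write $[q]=\{1,\dots,q\}$.

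## 3 The Size of Repair Formulae

### 3.1 Faithful and Propagating Encodings

**Definition 1 (Faithful, propagating).** Let $\eta$ be universal, and let $F$ be a CNF formula over the variables $E_e$, $e\in R$, and any further variables.

1. $F$ is *faithful* for $(M,\eta)$ if, for every repair $W$, some satisfying assignment of $F$ makes $E_e$ true exactly for $e\in W$.
2. $F$ is *propagating* for $(M,\eta)$ if, for every counterexample $W$, unit propagation finds a conflict in $F\wedge\bigwedge_{e\in W}E_e$.

**Proposition 1.** *Let $\eta$ be universal, and omit the atomic propositions that do not occur in it. The Tseitin conversion of $\mathit{repair}(M,\eta)$ to CNF is faithful and propagating, and has size $O(|\eta|\,|S|^2d)$.*

Either property alone is cheap. If a repair exists, the $|R|$ unit clauses that describe it are propagating. A correct and faithful encoding of size $O(|\eta|\,|R|\log|S|)$ follows from the standard technique of stating each fixpoint equation once and certifying eventualities by decreasing binary ranks.

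### 3.2 Lower Bounds

**Theorem 1 (States and degree).** *For every $\varepsilon>0$, all sufficiently large $n$, and every $d$ with $2\le d\le n$, there is a Kripke structure $M$ with at most $n$ states and out-degree at most $d$ such that every faithful and propagating CNF formula for $(M,\mathsf{AF}\,p)$ has size at least $n^{2-\varepsilon}d$.*

**Theorem 2 (Formula length, dense structures).** *For all $n\ge2$ and $1\le k\le n$, there are a Kripke structure $M$ with at most $5n$ states and a universal formula $\eta_k$ of length $O(k)$ such that every faithful and propagating CNF formula for $(M,\eta_k)$ has size $\Omega(kn^3/\log^{12}n)$.*

**Corollary 1.** *Let $a,b,c\ge0$. Suppose that all instances with universal $\eta$ have faithful and propagating encodings of size $O(|\eta|^a|S|^bd^c)$. Then $|\eta|^a|S|^bd^c\ge|\eta|\,|S|^2d$ whenever $|\eta|\le d\le|S|$.*

**Corollary 2 (Acyclicity).** *For every $\varepsilon>0$, all sufficiently large $n$, and $2\le d\le n$, there is a digraph with at most $n$ vertices and out-degree at most $d$ for which each of the following has size at least $n^{2-\varepsilon}d$:*

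1. *any CNF formula that admits every acyclic set of edges as a solution, and in which unit propagation refutes every cycle;*
2. *any monotone circuit of fan-in two that decides whether a set of edges contains a cycle.*

## 4 The Hard Instances

Each instance has a total set $R_0$ of *fixed* transitions. The other transitions are *optional*. We describe a family of counterexamples, and a random set $W$ of optional transitions such that $R_0\cup W$ is always a repair.

The random repair avoids bad cycles by ordering the states. We follow unit propagation on a counterexample, and show that each derived fact also holds in the random repair, provided that a short piece of the counterexample is present and keeps a *margin* from both ends of the order. On average, each clause increases the necessary margin very little. A conflict requires a large margin, and hence a large formula.

### 4.1 Window Graphs

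Fix integers $r\ge5$ and $g\in[r]$, and define the constants
$$\nu=r^2,\qquad h_0=(2\nu^2+1)r,\qquad h=h_0+r,\qquad \ell=4h,\qquad Q=4\ell .$$
Let $D$ be a large multiple of $Q$, and put
$$q=D^r,\qquad w=q^r=D^\nu,\qquad \Delta=q^g,\qquad N=Dw/q^4,\qquad \rho=D^4/q .$$
Note that $N\rho^r=D$.

**The graph.** A *letter* is a position in $\mathbb Z_{\ell g}$ together with a value in $[q]$. The graph $H$ has a layer for each $i\in\mathbb Z_\ell$, and layer $i$ *reads* the positions $ig,\dots,ig+r-1$. A node of layer $i$ consists of one letter for each of these positions. There is an edge from a node of layer $i$ to a node of layer $i+1$ if they agree on their common positions.

Each layer has $w$ nodes, and each node has out-degree $\Delta$. Every word $y\in[q]^{\mathbb Z_{\ell g}}$ determines a cycle of length $\ell$, which we also call $y$.

**The structure.** The edges of $H$ are the optional transitions. We add a sink with a self-loop, which is the only state labelled $p$. We also add a transition from every node to the sink, and a binary tree with root $s_0$ whose leaves are the nodes of layer 0. The added transitions form $R_0$. The out-degree is $\Delta+1$.

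For $g=1$ there is also a *binary variant*. Each node $u$ becomes the root of a binary tree of fixed transitions, with one leaf for each edge $(u,v)$. That leaf has an optional transition to $v$ and a fixed transition to the sink. These replace the former transitions out of $u$. This variant has out-degree 2.

Both variants have at most $3\ell wq$ states. In both, $R_0\cup W$ is a repair for $\mathsf{AF}\,p$ if $W$ is acyclic, and $R_0\cup y$ is a counterexample.

**The random repair.** We give each node a level in $[N]$. Independent uniform levels would not do, since increasing paths would then have length only about $\Delta+\log w$ when $\Delta$ is small. We therefore hide many slowly increasing paths in $H$.

Divide the positions into *blocks* $\{jr,\dots,jr+r-1\}$. The *home block* of a node contains its first position. All letters of the node lie in its home block or in the next block. Let
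$$C=\{aD^{t-1}: a\in[D],\ t\in[\nu]\}.$$

1. *Mark* each pair (letter, integer) independently with probability $\rho$.
2. The *list* of a node consists of all *entries* $(\theta,c)\in[N]\times C$ such that its letters in the home block are marked at $\theta$, and its other letters are marked at $\theta+c$.
3. Each node $u$ independently selects a uniform entry $(\theta,c)$ of its list and takes the *level* $x_u=\theta$. If the list is empty, then $x_u=1$.
4. An edge $(u,v)$ belongs to $W$ if $x_u<x_v$, or if $x_u=x_v$ and the two nodes have the same home block.

Every cycle changes home block, so $W$ is acyclic.

### 4.2 Triangles with a Common Successor

The states are $s_0$, a sink, three sets $V_0,V_1,V_2$ of size $n$, and $Z=\{z_1,\dots,z_k\}$. The proposition $p_j$ holds only at $z_j$. The fixed transitions lead from $s_0$ to all of $V_0$, and from every state to the sink. The optional transitions are all pairs in $V_i\times V_{i+1\bmod3}$ and in $V_i\times Z$. Let
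$$\eta_k=\bigwedge_{j=1}^k\mathsf{AX}\,\mathsf{AF}\,\mathsf{AX}\,\neg p_j .$$
Then $R_0\cup W$ is a counterexample iff $W$ has a cycle whose states all have a transition in $W$ to one common $z\in Z$. In particular, each *quadruple* $T\in Z\times V_0\times V_1\times V_2$ gives a counterexample with six optional transitions.

**The random repair.** Each state $u$ independently receives a uniform colour $\chi_u\in[3]$ and a uniform point $(x_u^1,x_u^2,x_u^3)\in(\mathbb R/\mathbb Z)^3$.

1. A transition $(u,v)\in V_i\times V_{i+1}$ belongs to $W$ if $\chi_u\ne\chi_v$ and $x_v^c-x_u^c\in(0,\frac14)$, where $c$ is the third colour.
2. A transition $(v,z)$ with $z\in Z$ belongs to $W$ if $\chi_v\ne\chi_z$ and the *offset* $x_v^{\chi_z}-x_z^{\chi_z}$ lies in $[0,\frac12]$. It has *margin* $\tau$ if, moreover, the offset lies in $[\tau,\frac12-\tau]$.

If a transition of $W$ joins two predecessors of $z$, then its third colour is $\chi_z$, and so it strictly increases the offset. Hence $R_0\cup W$ is a repair.

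## 5 Conclusions

Among faithful and propagating encodings, the unrolling in [AS07] is nearly optimal at every out-degree. On dense structures, the work for up to $|S|$ different subformulae cannot in general be shared. We have not proved the latter statement for sparse structures, where the dependence on $|\eta|$ remains open. Our bounds concern formula size, and do not exclude that a solver does well on a smaller formula by searching.

## A Proofs

### A.1 Proof of Proposition 1

The formula $\mathit{repair}(M,\eta)$ asserts totality and $X_{s_0,\eta}$. Its other conjuncts define, from the variables $E_{s,t}$, a variable $X_{s,\xi}$ for each state $s$ and subformula $\xi$. For a release formula, $X^m_{s,\xi}$ is the $m$-th iterate of its fixpoint equation, and $X_{s,\xi}\equiv X^{|S|}_{s,\xi}$. Since $|S|$ iterations reach the fixpoint, every repair gives a satisfying assignment. The size bound is from [AS07].

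Let $W$ be a counterexample. We claim that unit propagation derives $\neg X_{s,\xi}$ if $\xi$ occurs positively in $\eta$ and fails at $s$ under $W$, and derives $X_{s,\xi}$ if $\xi$ occurs negatively and holds at $s$. We use induction on $\xi$. The atomic and boolean cases are immediate, and each nexttime case uses one transition of $W$.

For $\xi=\mathsf E[\varphi\mathsf V\psi]$, induction on $m$ derives $X^m_{s,\xi}$ at all states where $\xi$ holds. If $\xi=\mathsf A[\varphi\mathsf V\psi]$ fails at $s$, then some path in $W$ of length $j<|S|$ from $s$ has $\psi$ false at its end and $\varphi$ false before that. Induction on $j$ derives $\neg X^m_{s,\xi}$ for all $m\ge j$. This proves the claim. So $\neg X_{s_0,\eta}$ is derived, which is a conflict. ∎

### A.2 Lemmas Common to Both Theorems

**Lemma 1.** *Let $F$ be faithful. There are a set of $O(|F|+|R|)$ facts, including $\top$, $\bot$ and all $E_e$, and at most $4|F|$ rules $f_1\wedge f_2\to f$, with the following property. Say that $W$ derives $f$ if the rules yield $f$ from $\top$ and $\{E_e:e\in R_0\cup W\}$. If $R_0\cup W$ is a repair, then $W$ does not derive $\bot$. If unit propagation finds a conflict in $F\wedge\bigwedge_{e\in R_0\cup W}E_e$, then $W$ derives $\bot$.*

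*Proof.* Every literal is a fact. For a clause $l_1\vee\dots\vee l_j$, introduce facts $P_i$ and $P'_i$, meaning that $l_1,\dots,l_i$ are false and that $l_i,\dots,l_j$ are false, respectively. Put $P_0=P'_{j+1}=\top$. The rules are
$$P_{i-1}\wedge\bar l_i\to P_i,\qquad P'_{i+1}\wedge\bar l_i\to P'_i,\qquad P_{i-1}\wedge P'_{i+1}\to l_i,$$
together with $x\wedge\bar x\to\bot$ for each variable of $F$. They simulate unit propagation, and they preserve truth under any satisfying assignment of $F$. ∎

Let $\Omega$ be the probability space of the random repair, and let $\mathrm{Der}(f)$ be the event that $W$ derives $f$. Thus $\mathrm{Der}(\bot)=\emptyset$. Relative to an event $G$, we say that an event $\Phi$ *forces* $f$ if $G\cap\Phi\subseteq\mathrm{Der}(f)$.

**Lemma 2.** *Let $\mathcal E$ be a finite family of events, $G_0$ an event, and $\lambda>0$. There is $G\subseteq G_0$ with $\Pr[G_0\setminus G]=O(e^{-\lambda}|\mathcal E|(|F|+|R|))$ such that the following holds for all $\Phi\in\mathcal E$ and all facts $f$. If $\Phi_1,\dots,\Phi_t$ force $f$ and*
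$$\Pr\big[(G_0\cap\Phi)\setminus(\Phi_1\cup\dots\cup\Phi_t)\big]\le e^{-\lambda},$$
*then $\Phi$ forces $f$.*

*Proof.* Start with $G=G_0$. While some set $(G\cap\Phi)\setminus\mathrm{Der}(f)$ with $\Phi\in\mathcal E$ is nonempty and has probability at most $e^{-\lambda}$, remove it from $G$. Each pair $(\Phi,f)$ is treated at most once. Under the hypothesis, the final set $(G\cap\Phi)\setminus\mathrm{Der}(f)$ has probability at most $e^{-\lambda}$, so it is empty. ∎

A *test* $X$ is a family of events $\Phi_\tau(X)$ that decrease as $\tau$ grows. Here $\tau$ ranges over a fixed finite subset of $[0,\tau^*)$ that contains 0. Let $\beta_f(X)$ be the least $\tau$ for which $\Phi_\tau(X)$ forces $f$, or $\tau^*$ if there is none. The definitions give three properties.

- **(B1)** If $\Phi_\tau(X)\subseteq\Phi_\tau(X')$ for all $\tau$, then $\beta_f(X)\le\beta_f(X')$.
- **(B2)** For a rule $f_1\wedge f_2\to f$, we have $\beta_f(X)\le\max(\beta_{f_1}(X),\beta_{f_2}(X))$.
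- **(B3)** If every $\Phi_\tau(X)$ meets $G$, then $\beta_\bot(X)=\tau^*$.

**Lemma 3.** *Let $\beta$ be a real function on a nonempty finite set $Y$, and let $t(y)=|\{y':\beta(y')\le\beta(y)\}|$. Then $\sum_y1/t(y)\le1+\ln|Y|$.*

*Proof.* The $i$-th element in order of increasing $\beta$ has $t(y)\ge i$. ∎

### A.3 Proof of Theorem 1

We use Section 4.1. Constants may depend on $r$, and $D\to\infty$. Let $F$ be faithful with
$$|F|\le w^2\Delta/q^5. \tag{1}$$
We show that a uniformly random cycle $y$ derives $\bot$ with probability $o(1)$.

**Good marks.** Divide $[N]$ into $Q$ equal intervals, called *cells*. Fix a node, a cell, and $c\in C$. The number of $\theta$ in the cell with $(\theta,c)$ in the list is binomial with mean $N\rho^r/Q=D/Q$. Let $G_0$ be the event that all these numbers lie between $D/(2Q)$ and $2D/Q$. The Chernoff bound gives $\Pr[G_0]=1-o(1)$.

Given marks in $G_0$, each list has at most $\kappa=2\nu D^2$ entries. The levels are then independent, and each level falls in each cell with probability at least $1/(4Q)$.

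**Tests.** A *shape* is the empty set, a path of $H$ with at most $2h+1$ nodes, or a *far pair*, meaning two nodes whose layers are at cyclic distance more than $h$. Let $\tau^*=N/4$. For a shape $X$ and an integer $0\le\tau<\tau^*$, let $\Phi_\tau(X)$ be the event that all nodes of $X$ have levels in $(\tau,N-\tau]$ and, if $X$ is a path, its edges belong to $W$. In particular $\Phi_\tau(\emptyset)=\Omega$.

The middle half of $[N]$ contains $2\ell$ cells, and $\Phi_\tau(X)$ holds if the nodes of $X$ fall in successive ones. So, given any marks in $G_0$, the event $\Phi_\tau(X)$ has probability at least $c_0=(4Q)^{-\ell}$.

Apply Lemma 2 to these $w^{O(1)}$ events, with $\lambda=\Theta(\log w)$ large enough that $\Pr[G]=1-o(1)$. By (B3), $\beta_\bot(X)=\tau^*$ for every shape $X$.

**Plans.** A *plan* consists of a nonempty set $A$ of pairs (letter, integer) and a prescribed entry for each of some nodes. It is *realized* if all pairs in $A$ are marked, and each of these nodes selects its prescribed entry whenever that entry is in its list.

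**Lemma 4.** *Consider a nonempty finite family of plans, all with the same bounded number of pairs and the same bounded number of nodes. Suppose that*

1. *a uniformly random plan satisfies $\Pr[B\subseteq A]\le Dq^{-|B|}$ for every nonempty set $B$, and*
2. *any two plans share at most $|A\cap A'|$ prescriptions (node, entry).*

*Then the probability that $G_0$ holds and no plan is realized is at most $e^{-\Omega(D)}$.*

*Proof.* Toss an independent coin for every pair (node, entry), with heads probability $1/\kappa$. Call a plan *lucky* if $A$ is marked and the coins of all its prescriptions show heads.

Fix marks in $G_0$, and replace the selection requirement by the coin requirement, one node $u$ at a time. Fix the outcomes at all other nodes. Before the replacement, either some plan succeeds whatever $u$ selects, or success means that $u$ selects from a certain subset $U$ of its list. In the latter case, success has probability at least $|U|/\kappa$ before the replacement and at most $|U|/\kappa$ after it. So the replacement never increases the probability of success. It therefore suffices to bound the unconditional probability that no plan is lucky.

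We use Janson's inequality [JLR00, Theorem 2.14]. It concerns events $Y_i$, each stating that a given set of independent trials all succeed, and says that
$$\Pr[\text{no }Y_i\text{ occurs}]\le\exp(-\mu^2/(2\Gamma)).$$
Here $\mu=\sum_i\Pr[Y_i]$, and $\Gamma$ is the sum of $\Pr[Y_i\cap Y_j]$ over all ordered pairs that share a trial, including $i=j$. By hypothesis 2 and then hypothesis 1, for two independent uniform plans,
$$\frac{\Gamma}{\mu^2}\le\mathbb E\Big[\mathbf 1_{A\cap A'\ne\emptyset}\,(\kappa/\rho)^{|A\cap A'|}\Big]\le D\sum_{b\ge1}\binom{|A|}{b}\Big(\frac{\kappa}{\rho q}\Big)^b=O(1/D),$$
since $\kappa/(\rho q)=2\nu/D^2$. ∎

Note that $Ne^{-\Omega(D)}\le e^{-\lambda}$ for large $D$. We may thus combine Lemma 4 with a union bound over all levels when we apply Lemma 2.

**Shortening a path.** For a set $I$ of layers, let $y[I]$ be the set of nodes of $y$ in these layers. Let $I$ be an interval of between $2$ and $2h+1$ layers. A *removal* deletes one end of $I$, leaving $I'$. Its *cost* for a fact $f$ and a cycle $y$ is $\beta_f(y[I'])-\beta_f(y[I])$. By (B1), the cost lies in $[0,\tau^*]$. It depends only on the letters that $I$ reads.

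**Lemma 5.** *Fix $f$ and a removal. Condition on all letters of a uniform $y$ except the $g$ letters read by $I$ and not by $I'$. The expected cost is $O((w/\Delta)\log w)$.*

*Proof.* We treat the right end; the left end is symmetric. Let $\beta=\beta_f(y[I])$. Among the $\Delta$ possible last nodes, let $U$ be the set of those that give a path $X$ with $\beta_f(X)\le\beta$. Put $\delta=\lceil w/|U|\rceil\le2w/|U|$. By Lemma 3, it suffices to show that the cost is at most $\delta$. This is clear if $\beta+\delta\ge\tau^*$, so assume otherwise.

Fix $\theta\in(\beta+\delta,N-\beta-\delta]$. For each $u\in U$ and $\theta'\in(\theta,\theta+\delta]$, form the plan that prescribes $(\theta',1)$ to $u$. Its set $A$ consists of the $r$ pairs whose marking puts this entry in the list of $u$. A nonempty $B\subseteq A$ determines $\theta'$ and $|B|$ letters of $u$. Hence
$$\Pr[B\subseteq A]\le\frac{q^{r-|B|}}{|U|\,\delta}\le q^{-|B|}.$$
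Plans that share a prescription are equal, so Lemma 4 applies.

Thus, on $G_0$ and outside an event of probability at most $e^{-\lambda}$, every such interval $(\theta,\theta+\delta]$ contains the level of a node of $U$. Suppose that $\Phi_{\beta+\delta}(y[I'])$ also holds, and take $\theta$ to be the level of the last node of $y[I']$. We obtain an extension $X$ by a node of $U$ for which $\Phi_\beta(X)$ holds. Each such event forces $f$. By Lemma 2, so does $\Phi_{\beta+\delta}(y[I'])$. ∎

Long paths can be shortened much more cheaply.

**Lemma 6.** *Fix $f$ and a removal with $|I|>h_0$. Condition on the letters of a uniform $y$ that are read by the layers of $I$ at distance at least $h_0$ from the deleted end. The expected cost is $O(D\log w)$.*

*Proof.* Let $I=[a,b]$, and suppose first that $b$ is deleted. Put $m=2\nu$. Let $i_m$ be the largest multiple of $r$ that is at most $b$, and let $i_j=i_m-(m-j)\nu r$ for $0\le j\le m$. Then $i_0>b-h_0\ge a$, and each layer $i_j$ reads exactly one block.

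*Prefix $j$* consists of the letters read by $[a,i_j]$. For $j\ge1$, *group $j$* consists of the $\nu g$ blocks by which prefix $j$ extends prefix $j-1$. *Tail $j$* consists of the letters read by $I$ after prefix $j$. It suffices to prove the bound for every fixed prefix 0.

*Step 1: finding a group with many usable values.* Let $\alpha_j^\tau(y)$ be the fraction of tails that complete prefix $j$ of $y$ to a path $X$ with $\beta_f(X)\le\tau$. Call group $j$ *$\tau$-free* for $y$ if, with prefix $j-1$ fixed, at least a $1/D$ fraction of its values give $\alpha_j^\tau\ge\alpha_j^\tau(y)$. This property depends only on prefix $j$.

Given prefix $j-1$, fewer than a $1/D$ fraction of the values of group $j$ are not $\tau$-free. To see this, apply the definition to one such value with least $\alpha_j^\tau$. Hence, except with probability $ND^{-m}$, for every $\tau<\tau^*$ some group is $\tau$-free. The exceptional cycles contribute at most $N^2D^{-m}\le1$ to the expected cost.

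Let $\beta=\beta_f(y[I])$. If $\beta=\tau^*$, the cost is 0. Otherwise, we show below that
$$\text{if group $j$ is $\beta$-free, then the cost is at most }h_0D/\alpha_j^\beta(y). \tag{2}$$
By Lemma 3, applied to the tails, $1/\alpha_j^\beta(y)$ has mean $O(\log w)$ for every fixed prefix $j$. Summing over $j$ then proves the lemma.

*Step 2: the plans.* To prove (2), let $\alpha=\alpha_j^\beta(y)$. Let $e\ge0$ be the least integer with $D^e\ge1/\alpha$, and put $\delta=h_0D^e\le h_0D/\alpha$. We may assume that $\beta+\delta<\tau^*$, and so $e\le\nu$.

For each value of group $j$ with $\alpha_j^\beta\ge\alpha$, choose exactly an $\alpha$ fraction of all tails, each completing it to a path with $\beta_f\le\beta$. Let $U$ be the resulting set of continuations of prefix $j-1$. A uniform member of $U$ contains any given $t$ letters with probability at most $(D/\alpha)q^{-t}$. If these letters all lie in group $j$, the probability is at most $Dq^{-t}$.

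Number the blocks so that layer $i_{j-1}$ reads block 0. Fix $\theta\in(\beta+\delta,N-\beta-\delta]$. We form one plan for each continuation in $U$ and each $(a_1,\dots,a_e)\in[D]^e$. Put
$$c_t=a_tD^{t-1}\ \ (t\le e),\qquad c_t=1\ \ (t>e),\qquad \theta_t=\theta+c_1+\dots+c_t .$$
The set $A$ pairs each letter of the continuation in block $t$ with $\theta_t$. Each node of the continued path in layers $i_{j-1}+1,\dots,b$ is prescribed the entry $(\theta_t,c_{t+1})$, where $t$ is its home block.

We check the hypotheses of Lemma 4. If all letters of $B$ lie in group $j$, then $\Pr[B\subseteq A]\le Dq^{-|B|}$. Otherwise $B$ also determines $\theta_t$ for some $t>\nu g\ge e$. This value is uniform over $D^e$ possibilities and independent of the continuation. So
$$\Pr[B\subseteq A]\le(D/\alpha)\,q^{-|B|}D^{-e}\le Dq^{-|B|}.$$
For hypothesis 2, a prescription determines the pair of $A$ that contains the last letter of its node. Different nodes of a plan have different last positions.

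*Step 3: extending the path.* By Lemma 4, on $G_0$ and outside an event of probability at most $e^{-\lambda}$, some plan is realized for every $\theta$ as above. Suppose that $\Phi_{\beta+\delta}(y[a,i_{j-1}])$ also holds, and let $\theta$ be the level of the last node of this path. The letters of that node, which form block 0, are marked at $\theta$.

All entries prescribed by a realized plan for $\theta$ are therefore in their lists, and are selected. Along the continuation, levels are constant within a home block and increase between home blocks. They stay in $[\theta,\theta+\delta]$, since there are at most $h_0$ new nodes and each $c_t\le D^e$. So the completed path $X$ satisfies $\Phi_\beta(X)$, which forces $f$.

By Lemma 2, $\beta_f(y[a,i_{j-1}])\le\beta+\delta$. Since $[a,i_{j-1}]\subseteq I'$, property (B1) gives (2).

*The left end.* Read $I$ from right to left, with $i_m$ the least multiple of $r$ that is at least $a$. Give block $-t$ the value $\theta_{-t}=\theta-c_1-\dots-c_t$, and prescribe $(\theta_{-t},c_t)$ to the nodes with home block $-t$. Use first letters in place of last letters for hypothesis 2. The argument is otherwise unchanged. ∎

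**Supports.** Let $t_0=\lceil\lambda/c_0\rceil$. Call $f$ *trivial* if $\Omega$ forces it. If there are $t_0$ pairwise disjoint nonempty shapes with $\beta_f<\tau^*$, then $f$ is trivial. This follows from Lemma 2, because their events are independent given the marks.

For nontrivial $f$, let $K_f^0$ be the union of a maximal family of pairwise disjoint shapes with $\beta_f<\tau^*$. It has $O(\log w)$ nodes and meets every such shape. For each $u\in K_f^0$, add the $t_0$ nodes $v$ that form a far pair with $u$ and have least $\beta_f(\{u,v\})$, breaking ties arbitrarily. Call the result $K_f$.

For trivial $f$, let $K_f=\emptyset$. In either case, if $f=E_e$ for an edge $e$ of $H$, add the ends of $e$ to $K_f$. Then $|K_f|=O(\log^2w)$.

Given $y$, let $J_f$ be the set of layers in which $y$ meets $K_f$. A set $J$ of layers is *regular* if $|J|\le2$ or $J$ lies in an interval $[i,i+r]$. For regular $J$, define $I(J)$ as follows.

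- If $J$ is empty, or consists of two layers at distance more than $h$, then $I(J)=J$.
- Otherwise $I(J)=[j-h,i+h]$, where $[i,j]$ is the shortest interval containing $J$.

In both cases $J\subseteq I(J)$, and $y[I(J)]$ is a shape. We abbreviate $\beta_f(y[I(J)])$ to $b_f(J)$.

**Lemma 7.** *If $J$ is regular and $J_f\subseteq J$, then $b_f(J_f)\le b_f(J)$.*

*Proof.* We may assume that $f$ is nontrivial, that $J_f\ne J$, and that $\tau=b_f(J)<\tau^*$. Then $y[I(J)]$ meets $K_f^0$, so $J_f\ne\emptyset$. If $I(J)$ is an interval, then $I(J)\subseteq I(J_f)$, and (B1) applies.

Otherwise $y[J]$ is a far pair $\{u,v\}$ with $u\in K_f^0$ and $v\notin K_f$. So there are $t_0$ nodes $v'$ with $\beta_f(\{u,v'\})\le\tau$. Given marks in $G_0$, each of them independently has its level in the middle half of $[N]$ with probability at least $c_0$. Lemma 2 gives $\beta_f(\{u\})\le\tau$, and (B1) applies. ∎

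**The cost of a rule.** Fix a rule $f_1\wedge f_2\to f$. Put $K=K_{f_1}\cup K_{f_2}\cup K_f$ and $J=J_{f_1}\cup J_{f_2}\cup J_f$. Call the rule regular for $y$ if $J$ is regular.

If $J$ is not regular, it contains two layers at distance more than $r$, and a third layer. These three layers read at least $2r+g$ positions. Indeed, if the third shares no position with one of the first two, they read at least $r+(r+g)$ positions. Otherwise they read an interval of at least $r+(r+1)g$ positions. Hence
$$\Pr_y[J\text{ is not regular}]\le\frac{|K|^3}{w^2\Delta}. \tag{3}$$

Suppose that $J$ is regular, and let $f'$ be a premise. If $J_{f'}$ is empty or equals $J$, then $b_{f'}(J)\le b_{f'}(J_{f'})$. Otherwise $I(J_{f'})$ is an interval. We shorten it by removals to $I(J)$ or, if $y[J]$ is a far pair, to the single layer $J_{f'}$. The *cost of the rule* is the total cost of these removals for both premises. An irregular rule has cost 0. By (B1), (B2) and Lemma 7, a regular rule satisfies
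$$b_f(J_f)\le\max\big(b_{f_1}(J_{f_1}),b_{f_2}(J_{f_2})\big)+\text{cost of the rule}. \tag{4}$$

Removals occur only if $|J|\ge2$. We charge them to the two extreme nodes $u,v\in K$ of $y[J]$. For fixed $u,v$, we bound the expected cost of each removal that can be charged to them, conditioned only on $y$ passing through $u$ and $v$. There are three cases, according to the distance between their layers.

1. *The distance is at most $r$.* Then $y$ contains $u$ and $v$ with probability at most $1/(w\Delta)$. Both layers remain in the interval, and the deleted layer is more than $h-r=h_0$ away from both. By Lemma 6, the conditional expected cost is $O(D\log w)$.
2. *The distance is in $(r,h]$.* The probability is $1/w^2$. Both layers remain in the interval, so Lemma 5 gives $O((w/\Delta)\log w)$.
3. *The distance exceeds $h$.* The probability is $1/w^2$. Say that we shorten the interval around $u$, which does not contain the layer of $v$. If the deleted layer shares no position with $v$, then Lemma 5 gives $O((w/\Delta)\log w)$. Otherwise the deleted layer is less than $r$ away from $v$, and so more than $h_0$ away from $u$. Lemma 6 then gives $O(D\log w)$ conditioned on $u$. Conditioning on $v$ fixes at most $r-g$ further letters read by the interval. This multiplies the bound by at most $q^{r-g}=w/\Delta$.

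In each case, the probability times the conditional expected cost is $O(D\log w/(w\Delta))$. There are at most $|K|^2$ pairs and $O(1)$ possible removals. So
$$\mathbb E_y[\text{cost of the rule}]=O\Big(\frac{D\log^5w}{w\Delta}\Big). \tag{5}$$

**The contradiction.** By (1) and (3), all rules are regular with probability $1-o(1)$. By (1) and (5), their total cost has mean $O(N\log^5w/q)=o(N)$. So, with probability $1-o(1)$, all rules are regular and their total cost is less than $\tau^*$.

Suppose that such a $y$ derives $\bot$. Every initial fact $f$ used in the derivation has $b_f(J_f)=0$. Indeed, $\top$ and the facts of fixed transitions are trivial, and for an edge $e$ of $y$, the path $y[I(J_{E_e})]$ contains $e$. We may assume that the derivation uses each rule at most once. Then (4) gives $b_\bot(J_\bot)<\tau^*$, contrary to (B3). Hence no faithful $F$ that satisfies (1) is propagating.

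**Choice of parameters.** Given $\varepsilon$, fix $r\ge5$ with $r>8/\varepsilon$. Let $D$ be the largest multiple of $Q$ with $3\ell wq\le n$, so that $n=\Theta(wq)$. If $d>q$, take the largest $g\in[r]$ with $q^g<d$. If $d\le q$, take $g=1$ and the binary variant.

In both cases the out-degree is at most $d$, and $\Delta=\Omega(d/q)$. Every faithful and propagating formula thus has size more than $w^2\Delta/q^5=\Omega(n^2d/q^8)$. Since $q^8\le n^{8/(r+1)}$, this is at least $n^{2-\varepsilon}d$ for large $n$. ∎

### A.4 Proof of Theorem 2

We use Section 4.2. Let $F$ be faithful and propagating. We may assume that $n$ is large and that $|F|\le n^4$.

**Tests.** Let $\tau^*=1/16$, and let $\tau$ range over the multiples of $1/n$ in $[0,\tau^*)$. We view a quadruple $T$ as a set, and write $z$ for its member in $Z$. A subset of the form $\{z,v\}$ with $v\ne z$ is *special*. For $J\subsetneq T$, define $\Phi_\tau(T,J)$ as follows.

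- If $J=\{z,v\}$ is special, then $W$ contains all three transitions of $T$ into $z$, with margin $\tau$, and the two triangle transitions at $v$. The *carrier* of this test is $T$.
- Otherwise, $W$ contains all optional transitions within $J$, and those into $z$ have margin $\tau$. The carrier is $J$.

The *type* of a test records which of $Z,V_0,V_1,V_2$ meet $J$. A test is determined by its type and its carrier.

**Lemma 8.** *There is a constant $c_1>0$ with the following property. Let $B\subsetneq J\subsetneq T$, where $B$ is not special. Given any colours and points on $B$ that satisfy $\Phi_0(T,B)$, each event $\Phi_\tau(T,J)$ has probability at least $c_1$.*

*Proof.* Suppose that $B$ consists of two triangle states. If $J$ adds the third one, it suffices that this state has the third colour and satisfies two conditions on different coordinates. This has probability $\frac13\cdot\frac1{16}$. If $J$ adds $z$, it suffices that $z$ has the third colour and both offsets lie in $[\frac1{16},\frac7{16}]$. This has probability at least $\frac13\cdot\frac18$.

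Now let $|B|\le1$. All events are invariant under rotating the coordinates, and under permuting colours and coordinates together. These symmetries act transitively on the data of one state. So the conditional probability equals the unconditional one. For nonspecial $J$, this is at least a positive constant, by the preceding paragraph and because a single triangle transition has probability $\frac16$. For special $J$, it suffices that the two colours other than $\chi_z$ alternate along the path through $v$, and that its three offsets increase within $[\frac18,\frac14]$. ∎

Apply Lemma 2 to all these events, with $G_0=\Omega$ and $\lambda=\Theta(\log n)$, so that $\Pr[G]=1-o(1)$. By Lemma 8 and (B3), $\beta_\bot(T,J)=\tau^*$ for every test.

**Supports.** Let $t_1=\lceil\lambda/c_1\rceil$. Fix a fact $f$ and a type, and let $\mathcal F$ be the family of carriers of tests of that type with $\beta_f<\tau^*$. Call a set $B$ a *core* if $B\in\mathcal F$, or if $t_1$ members of $\mathcal F$ contain $B$ and are pairwise disjoint outside $B$.

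Grow a tree of sets from the root $\emptyset$. Cores and sets of size 3 are not expanded. At any other set $B$, choose a maximal family of members of $\mathcal F$ that contain $B$ and are pairwise disjoint outside it. Give $B$ the child $B\cup\{u\}$ for each $u\notin B$ in one of these members. There are at most $4t_1$ children. By maximality, every member of $\mathcal F$ contains a set of the tree that is a core or has size 3.

Let $K_f$ consist of the states in the trees of all types, together with the ends of $e$ if $f=E_e$. Then $|K_f|=O(\log^3n)$. Put $J_f=K_f\cap T$.

**Lemma 9.** *If $J_f\subseteq J\subsetneq T$, then $\beta_f(T,J_f)\le\beta_f(T,J)$.*

*Proof.* If $J_f=J$ or $J_f$ is special, then (B1) applies. Otherwise we may assume that $\beta_f(T,J)<\tau^*$. Since $|J_f|\le2$, the carrier of $(T,J)$ contains a core $B\subseteq J_f$. This core is not special, and it is smaller than the carriers of this type. So $t_1$ carriers contain $B$ and are disjoint outside it. Their events are independent given the data on $B$. By Lemmas 8 and 2, $\Phi_0(T,B)$ forces $f$. Hence so does its subset $\Phi_0(T,J_f)$. ∎

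**The cost of a rule.** Fix a rule $f_1\wedge f_2\to f$. Put $K=K_{f_1}\cup K_{f_2}\cup K_f$ and $J=K\cap T$. For a uniform quadruple $T$,
$$\Pr[J=T]\le\frac{|K|^4}{kn^3}=O\Big(\frac{\log^{12}n}{kn^3}\Big). \tag{6}$$

Suppose that $J\ne T$, and let $f'$ be a premise. Then (B1) gives $\beta_{f'}(T,J)\le\beta_{f'}(T,J_{f'})$, unless $J_{f'}=\{z,v\}$ and $J=\{z,v,v'\}$. In that case we charge the rule the cost $\beta_{f'}(T,J)-\beta$, where $\beta=\beta_{f'}(T,\{z,v\})$. This cost is nonnegative by (B1).

To bound it, let $u$ be the fourth member of $T$. Let $t$ be the number of states $u'$ in the part of $u$ for which $T'=\{z,v,v',u'\}$ satisfies $\beta_{f'}(T',\{z,v\})\le\beta$. Let $\delta$ be $3\lambda/t$ rounded up to a multiple of $1/n$, so that $\delta\le4\lambda/t$. We claim that the cost is at most $\delta$. We may assume that $\beta+\delta<\tau^*$.

Fix data on $J$ that satisfy $\Phi_{\beta+\delta}(T,J)$. Independently with probability $\delta/3$, each of the $t$ states $u'$ has the colour other than $\chi_z$ and $\chi_v$, and an offset within $\delta$ of that of $v$ on the side required by their transition. In that event $\Phi_\beta(T',\{z,v\})$ holds. All $t$ states fail with probability at most $e^{-\lambda}$, so Lemma 2 proves the claim.

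By Lemma 3, this cost has mean $O(\log^2n/n)$ over $u$. There are at most $|K|^3$ choices of $(z,v,v')$ in $K$, and each lies in $T$ with probability at most $1/(kn^2)$. Hence
$$\mathbb E_T[\text{cost of the rule}]=O\Big(\frac{\log^{11}n}{kn^3}\Big). \tag{7}$$

**The contradiction.** Suppose that $|F|\le c\,kn^3/\log^{12}n$ for a small constant $c>0$. By (6) and (7), there is a quadruple $T$ for which every rule has $J\ne T$ and the total cost is less than $\tau^*$. Since $F$ is propagating, the six transitions of $T$ derive $\bot$.

Each initial fact $f$ used in the derivation has $\beta_f(T,J_f)=0$. By (B2) and Lemma 9, each rule raises the maximum of $\beta_f(T,J_f)$ over the facts obtained so far by at most its cost. Using each rule at most once, we get $\beta_\bot(T,J_\bot)<\tau^*$, contrary to (B3). ∎

### A.5 Proof of Corollary 1

Theorem 1 with $d=2$ gives $b\ge2$, and with $d=n$ it gives $b+c\ge3$. Theorem 2 with $k=n$ gives $a+b+c\ge4$. So, for $|\eta|\le d\le|S|$,
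$$|\eta|^a|S|^bd^c=|\eta|^{a+b+c}\Big(\frac d{|\eta|}\Big)^{b+c}\Big(\frac{|S|}d\Big)^{b}\ge|\eta|^4\Big(\frac d{|\eta|}\Big)^3\Big(\frac{|S|}d\Big)^2=|\eta|\,|S|^2d.$$
∎

### A.6 Proof of Corollary 2

Take the structure of Theorem 1 for $\varepsilon/2$, and delete the self-loop of the sink. The proof of Theorem 1 uses faithfulness only for sets $R_0\cup W$ that are acyclic in this digraph. It uses propagation only for the sets $R_0\cup y$, which contain a cycle. This proves (1).

Given a monotone circuit with $t$ gates, write the Horn clauses that make each gate true when its inputs require it, and add the negated output as a unit clause. This formula has size at most $4t+1$ and has both properties in (1). Hence $4t+1\ge n^{2-\varepsilon/2}d$, which proves (2) for large $n$. ∎
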